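# Estimation of the error of the best subset in classification of high dimensional multivariate binary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $J$ classes, $d$ binary variables that are independent within each class, and $n$ training observations from each class. The probabilities form an arbitrary triangular array. We ask how well the best $k$ of the $d$ variables can classify. A rule can attain this error for all arrays only if $k\log(ed/k)=o(n)$. We prove that the error itself can be estimated consistently if and only if $k\log^2(ed/k)=o(n\log d)$, and that in high dimensions the minimax risk has the exact order $\log(ed/k)\sqrt{k/(n\log d)}$, truncated at one. The same holds when the variables may be chosen sequentially. One estimator serves for every $k$, and it recovers the Bayes errors of all subsets at once, up to a relabelling of the variables. When $d\asymp n$, one can therefore learn how many variables are needed, and check sparsity, even if no good subset can be found. When $d\asymp n^\nu$ with $\nu>1$, the condition $k=o(n/\log n)$, familiar from persistence, is necessary even for learning the error.

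*Keywords:* Best subset; Persistence; Triangular array; High dimensional multivariate binary data; Minimax rate; Sparsity

## 1. Introduction

When the number of variables grows with the sample size, a prediction rule is usually compared with the best rule based on a limited number of them. Greenshtein and Ritov (2004) called a rule persistent if it loses nothing in this comparison in the limit. For linear prediction with polynomially many variables, they obtained persistence for subsets of size $o(n/\log n)$. Park and Ghosh (2007) studied independent binary variables. They showed that the plug-in rule may fail to be persistent once $d$ is as large as $n$, and that restricting it to a subset which satisfies a sparsity condition repairs this. Fan and Fan (2008) reached a related conclusion for Gaussian data.

Park and Ghosh take the subset as given. The study behind their work (Wilbur et al., 2002) asked whether such a subset exists: can a limited number of bacteria separate four soil treatments, and how well? Cross-validation does not answer this. It measures the subset we have found, and a poor result may mean either that no good subset exists or that we have missed it. Nor is there a simple formula to estimate, since even under independence the best subset need not consist of the individually best variables (Cover, 1974).

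It is known that an optimal error can be easier to estimate than to attain. Following Valiant and Valiant (2011), Jiao et al. (2017) showed this for a single variable with many categories. Kong and Valiant (2018) showed it for linear models. For two classes and the full set of $d$ binary variables, the problem is to estimate the total variation distance between two product distributions. There Canonne et al. (2017) proved that order $d/\log d$ observations are necessary, and Bhattacharyya et al. (2020) that order $d$ suffice. These results do not involve a choice of variables. For the best subset we know of no bound better than the plug-in rate $\sqrt{k\log(ed/k)/n}$.

This paper has two main results.

(1) The minimax risk for estimating the error of the best $k$ variables has order
$$\min\left\{1,\ \log\frac{ed}{k}\sqrt{\frac{k}{n\log d}}\right\}.$$
This holds for every $k$ and every fixed number of classes, with no condition on the probabilities, provided $n\le d^{1+\gamma}$ for a certain $\gamma>0$. The resulting criterion for consistency needs no condition on $n$ and $d$.

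(2) The upper bound comes from one estimated array that is nearly equivalent to the true array for all rules that read at most $k$ variables, including sequential rules. For $d\asymp n$, it gives a statistic that tends to zero exactly when the array is sparse, and that bounds the excess error of a data-driven rule.

We use several earlier ideas. Localizing with half of the sample and matching moments with the other half is due to Han et al. (2018). Vinayak et al. (2019) obtained a gain of $\sqrt{\log d}$ for the empirical distribution of binomial parameters. Lower bounds from priors with equal moments go back to Lepski et al. (1999), and Polyanskiy and Wu (2019) combine them with complex analysis. A ratio of logarithms like ours occurs in Carpentier and Verzelen (2019), who test the sparsity of a Gaussian mean. The new steps here are a comparison of arrays that lets us pool variables with very different probabilities, a matching that is accurate on every $k$-subset, and priors that hide the best $k$ variables behind weaker ones.

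Section 2 gives the notation. Section 3 proves the upper and lower bounds. Section 4 compares them with persistence and treats sparsity. Auxiliary lemmas and two longer proofs are in the Appendix.

## 2. Best subsets, keys and notations

There are $J\ge2$ equally likely classes and $d\ge2$ variables. In class $j$, the vector $X=(X_1,\ldots,X_d)$ has law $P_j$, with independent $X_i\sim\mathrm{Bernoulli}(p_{ji})$. The array $\theta=(p_{ji})\in[0,1]^{J\times d}$ is unknown, and we have $n$ independent observations from each class. In limits, $d$, $k$ and $\theta$ may depend on $n$. The letters $c$ and $C$ denote positive constants depending only on $J$, and TV is total variation distance.

In bacterial taxonomy, tests are often carried out one after another (Payne and Preece, 1980). A *key of length $k$* is a possibly randomized rule $g$ that reads at most $k$ distinct coordinates of $X$ and then names a class. Each choice of coordinate may depend on the values already read. The error of $g$ is $L(g)=J^{-1}\sum_jP_j(g\ne j)$. Let $L^*(D)$ be the least error of a rule that reads only variables in $D$, and put
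$$L_k^*=\min_{|D|=k}L^*(D),\qquad L_k^{**}=\min\{L(g):g\text{ is a key of length }k\}.$$
Thus $L_d^*$ is the Bayes error. We write $L_k^*(\theta)$ when the array must be shown. Two rates will appear:
$$\varepsilon_k=\log\frac{ed}{k}\sqrt{\frac{k}{n\log d}},\qquad s_k=\sqrt{\frac{k\log(2Jd/k)}{n}}.$$
The minimum of $k\log^2(ed/k)$ over $[1,d]$ is at an endpoint, so
$$\varepsilon_k^2\ge(\log d)/n.\tag{1}$$

We describe a probability $p$ by its *angle* $\arcsin\sqrt p$. Write $\phi_{ji}$ for the angle of $p_{ji}$, and $\phi_i=(\phi_{1i},\ldots,\phi_{Ji})$. Two Bernoulli laws whose angles differ by $u$ have Hellinger affinity $\cos u$. Their Kullback–Leibler divergence is therefore at least $-2\log\cos u\ge u^2$. By Chernoff's bound, the angles $\bar\phi_{ji}$ of the maximum likelihood estimator $\bar\theta$ satisfy
$$P(|\bar\phi_{ji}-\phi_{ji}|\ge u)\le2e^{-nu^2}.\tag{2}$$

For a vector $v$, let $|v|$ be the maximum norm. For numbers or vectors $b_1,\ldots,b_d$, let
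$$\|b\|_{(k)}=\max_{|D|=k}\Big(\sum_{i\in D}|b_i|^2\Big)^{1/2}.$$
Let $P_jg^{-1}$ be the law of the class named by $g$. By Lemma A.2, for two arrays $\theta,\theta'$ and any key of length $k$,
$$\mathrm{TV}(P_jg^{-1},P_j'g^{-1})\le2\|\phi-\phi'\|_{(k)}.\tag{3}$$

The following is a version of the deficiency distance of Le Cam (1986) that respects a limit on the number of variables.

**Definition 2.1** (*Imitation*). Let $\pi$ be a permutation of the variables. The array $\theta$ *imitates* $\theta'$ at length $k$, through $\pi$ and within $\epsilon$, if for every key $g'$ of length $k$ there is a key $g$ of length $k$ such that

(1) $\mathrm{TV}(P_jg^{-1},P_j'g'^{-1})\le\epsilon$ for all $j$,

(2) $g$ reads only variables in $D$ whenever $g'$ reads only variables in $\pi(D)$.

Let $\Delta_k(\theta,\theta')$ be the infimum of those $\epsilon$ for which, for some $\pi$, $\theta$ imitates $\theta'$ through $\pi$ and $\theta'$ imitates $\theta$ through $\pi^{-1}$.

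After one relabelling, the Bayes errors of all subsets of size at most $k$ agree within $\Delta_k$. In particular,
$$|L_k^*(\theta)-L_k^*(\theta')|\le\Delta_k(\theta,\theta'),\qquad|L_k^{**}(\theta)-L_k^{**}(\theta')|\le\Delta_k(\theta,\theta').\tag{4}$$
The same is true for any class probabilities and any misclassification costs in $[0,1]$.

## 3. Estimability and non-estimability of the error of the best subset

A single angle cannot be estimated more accurately than $n^{-1/2}$. To do better, we give up the labels and estimate the distribution of the parameters over many similar variables. This meets two difficulties.

(1) The cube $[0,\pi/2]^J$ has about $n^{J/2}$ cells of side $n^{-1/2}$. With four classes and $d\asymp n$, every variable may be alone in its cell.

(2) Accuracy on average over the variables says little about the best $k$ of them.

The first difficulty is removed by the next lemma. It shows that only the *shape* of a variable matters, that is, the gaps between its angles up to a small relative error. The relative error does not accumulate over the variables. We adjoin to every array, true or estimated, the constant angles $\phi_{0i}=0$ and $\phi_{J+1,i}=\pi/2$.

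**Lemma 3.1.** *Let $0\le\eta\le1$ and $b_i\ge0$. Suppose that for all $i$ and all $0\le j,l\le J+1$,*
$$|(\phi_{ji}-\phi_{li})-(\phi'_{ji}-\phi'_{li})|\le\eta|\phi_{ji}-\phi_{li}|+b_i.\tag{5}$$
*Then $\theta$ imitates $\theta'$ at length $k$, through the identity, within $C(\sqrt\eta+\|b\|_{(k)})$.*

**Proof.** See Appendix B.

### 3.1. Estimability

Put $\gamma=1/\{3(J+2)^2\}$.

**Theorem 3.1.** *If $n\le d^{1+\gamma}$, there is an estimator $\hat\theta$ such that, for every $\theta\in[0,1]^{J\times d}$,*
$$E\max_{1\le k\le d}\frac{\Delta_k(\theta,\hat\theta)}{\varepsilon_k}\le C.$$

Since $\Delta_k\le1$, inequality (1) gives the theorem when $n=1$ or $d$ is bounded. So let $n\ge2$ and let $d$ be large. We construct $\hat\theta$ in three steps.

*Step 1: localization.* Split each sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\tilde\phi$ be the angles of the proportions in the first parts, and let $w=\sqrt{3(\log d)/n_1}$. By (2), the event
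$$A=\{|\tilde\phi_i-\phi_i|\le w\text{ for all }i\}$$
satisfies $P(A^c)\le2Jd^{-2}$. If $n<\sqrt d$, put $\hat\phi=\tilde\phi$ and stop.

*Step 2: grouping by shape.* Let $\eta=d^{-3\gamma}$. Put two variables in the same group if they have the same values of
$$\left\lfloor\eta^{-1}\operatorname{arsinh}\frac{\tilde\phi_{ji}-\tilde\phi_{li}}{w}\right\rfloor,\qquad0\le j<l\le J+1.$$
The number of groups is at most $(C\eta^{-1}\log d)^{(J+1)(J+2)/2}\le C\sqrt d$. By the mean value theorem, if $i$ and $i'$ are in the same group, then
$$|(\tilde\phi_{ji}-\tilde\phi_{li})-(\tilde\phi_{ji'}-\tilde\phi_{li'})|\le2\eta(|\tilde\phi_{ji}-\tilde\phi_{li}|+w).\tag{6}$$

*Step 3: matching the residuals.* Put
$$K=\left\lfloor\sqrt{\frac{n_2\log d}{300J}}\right\rfloor,\qquad M=\lceil\log(ed)\rceil,\qquad\delta_m=\frac{18m}{K},\qquad R=2w+\delta_M.$$
Since $n\ge\sqrt d$, we have $M+1\le K\le n_2$ and $RK\le C\log d$.

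For $1\le m\le M$, let $Z\in\mathbb R^J$ have independent coordinates with the density $\kappa_m$ of Lemma A.3. Then
$$E[|Z|^2;\,|Z|>\delta_m]\le2J\delta_m^2e^{-2m}.\tag{7}$$
The map $F(x)=\arcsin|\sin x|$, applied to each coordinate, is 1-Lipschitz and fixes the cube $[0,\pi/2]^J$. For $x$ in the cube, $F(x+Z)$ has density
$$f_m(y\mid x)=\prod_{j=1}^J\{\kappa_m(y_j-x_j)+\kappa_m(y_j+x_j)\}$$
on the cube, and zero elsewhere.

The $j$th factor is an even trigonometric polynomial of degree at most $K$ in $2x_j$. It is therefore a polynomial of degree at most $K$ in $\sin^2x_j$, and it is bounded by $2K$. By Lemma A.1, the second parts of the samples give an unbiased estimator $\hat f_{mi}(y)$ of $f_m(y\mid\phi_i)$, based on variable $i$ alone, with
$$E\hat f_{mi}(y)^2\le(2K)^{2J}e^{30JK^2/n_2}\le(2K)^{2J}d^{1/10}.\tag{8}$$
For an array of angles $\psi$, define
$$\Psi(\psi)=\sum_{m=1}^M\sum_{\text{groups }G}\int_{|v|\le R}\Big|\sum_{i\in G}\{f_m(\tilde\phi_i+v\mid\psi_i)-\hat f_{mi}(\tilde\phi_i+v)\}\Big|\,dv.$$
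Let $\hat\phi$ minimize $\Psi$ subject to $|\psi_i-\tilde\phi_i|\le w$ for all $i$, and let $\hat\theta$ be the corresponding array.

Write $u_i=\phi_i-\tilde\phi_i$ and $\hat u_i=\hat\phi_i-\tilde\phi_i$. The next lemma removes the second difficulty. Each $k$ uses its own kernel, chosen so that its tail affects only a fraction of order at most $k/d$ of the variables.

**Lemma 3.2.** *Let $\sqrt d\le n\le d^{1+\gamma}$. Then*

(1) $E\Psi(\phi)\le Cd^{5/6}$,

(2) *on $A$, for every $k$ there is a permutation $\pi$ that preserves the groups and satisfies*
$$\|(u_i-\hat u_{\pi(i)})_i\|_{(k)}\le C\varepsilon_k+3w\sqrt{\Psi(\phi)}.$$

**Proof.** (1) Given $\tilde\phi$, the terms of each inner sum in $\Psi(\phi)$ are independent and have mean zero. Also $\sum_G\sqrt{|G|}\le Cd^{3/4}$ by the Cauchy–Schwarz inequality. Hence, by (8),
$$E\Psi(\phi)\le CM(4RK)^Jd^{1/20}d^{3/4}\le Cd^{5/6}.$$

(2) Fix data in $A$. Take $m=\lceil\log(ed/k)\rceil$ and write $\delta=\delta_m$. For a group $G$, draw $i$ uniformly from $G$, draw $Z$ independently, and set $V=F(\phi_i+Z)-\tilde\phi_i$. Then $|V-u_i|\le|Z|$. Define $(i',Z',V')$ in the same way from $\hat\phi$.

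Let $t_G$ be the $L_1$ distance between the densities of $V$ and $V'$ on $\{|v|\le R\}$. On $A$ the true $\phi$ satisfies the constraints, so $\Psi(\hat\phi)\le\Psi(\phi)$. It follows that
$$\sum_G|G|t_G\le2\Psi(\phi).$$

Couple $V$ and $V'$ maximally, and extend this to a coupling of the two triples. Since $|V|>R$ implies $|Z|>w+\delta$,
$$P(V\ne V')\le t_G+P(|Z|>w+\delta).$$
If $V=V'$, then $|u_i-\hat u_{i'}|\le|Z|+|Z'|$. In every case $|u_i-\hat u_{i'}|\le2w$. Therefore
$$E(|u_i-\hat u_{i'}|-2\delta)_+^2\le8E[|Z|^2;\,|Z|>\delta]+4w^2t_G.$$

The joint law of $(i,i')$, multiplied by $|G|$, is a doubly stochastic matrix. By Birkhoff's theorem, some permutation of $G$ has an average cost no larger than this expectation. Combine these permutations into $\pi$. By (7) and $de^{-2m}\le k$,
$$\sum_{i=1}^d(|u_i-\hat u_{\pi(i)}|-2\delta)_+^2\le16Jk\delta^2+8w^2\Psi(\phi).$$
The required norm is at most $2\sqrt k\,\delta$ plus the square root of this sum. Finally, $\sqrt k\,\delta\le C\varepsilon_k$. □

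**Proof of Theorem 3.1.** By (1), the event $A^c$ contributes at most $C\sqrt n\,d^{-2}$ to the expectation. We work on $A$.

If $k<d^{1-\gamma}$, then $\log(ed/k)\ge\gamma\log d$. Since $|\hat\phi_i-\phi_i|\le2w$, inequality (3) gives $\Delta_k\le4w\sqrt k\le C\varepsilon_k$.

Let $k\ge d^{1-\gamma}$. If $n<\sqrt d$, then $\varepsilon_k\ge1$ and there is nothing to prove. Otherwise relabel $\hat\theta$ by the permutation of Lemma 3.2. By (6), condition (5) holds in both directions, with $2\eta$ in place of $\eta$ and with
$$b_i=6\eta w+2|u_i-\hat u_{\pi(i)}|.$$
Lemmas 3.1 and 3.2 give
$$\Delta_k\le C\left(\sqrt\eta+\eta w\sqrt k+\varepsilon_k+w\sqrt{\Psi(\phi)}\right).$$
Now
$$\varepsilon_k^2\ge\frac{k}{n\log d}\ge\frac{d^{1-\gamma}}{n\log d}\ge\frac{d^{-2\gamma}}{\log d}.$$
So each of $\eta$, $\eta^2w^2k$ and $w^2d^{5/6}$ is at most $C\varepsilon_k^2$. Hence
$$\max_k\frac{\Delta_k}{\varepsilon_k}\le C\left(1+\sqrt{\Psi(\phi)/d^{5/6}}\right)\quad\text{on }A,$$
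and Lemma 3.2(1) completes the proof. □

**Example 1.** Suppose $d\asymp n$. Then $E\Delta_d\le O(1/\sqrt{\log n})$. After one relabelling, the Bayes errors of all $2^d$ subsets are estimated with this accuracy. The relabelling is not observed, but quantities that do not depend on it can be read from $\hat\theta$. These include the curves $k\mapsto L_k^*$ and $k\mapsto L_k^{**}$, and the error that remains after the most damaging deletion of $k$ variables.

### 3.2. Non-estimability

We now show that the rate cannot be improved for any $k$, even if only the single number $L_k^*$ is wanted. The priors are supplied by the following lemma.

**Lemma 3.3.** *There are absolute constants $0<c_0\le1/4000$ and $0<c_1\le1/244$ with the following property. Let $r$ be a positive integer, $0<\alpha_-\le\alpha_+$, $I=[-\alpha_-,\alpha_+]$ and $\sigma=\sqrt{\alpha_-\alpha_+}$. In each case below there are probability measures $\mu_0,\mu_1$ on $I$ that have equal moments up to order $r$ and satisfy the stated bounds.*

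(1) *If $\alpha_-=\alpha_+$, $e^{-r}\le\rho\le c_1$ and $a=c_0\sigma\log(1/\rho)/r$, then*
$$\int(|x|-a)_+^2\,d\mu_0\le\rho a^2,\qquad\mu_1\{|x|=500a\}\ge\rho.$$

(2) *If $0<\tau\le1/50$ and $h=\tau\sigma/r\le\alpha_-$, then*
$$\int|x|\,d\mu_0\le\tau h,\qquad\mu_1\{h\}\ge1/122.$$

**Proof.** See Appendix C.

**Theorem 3.2.** *For all $n\ge1$, $d\ge2$ and $1\le k\le d$,*
$$\inf_{\hat L}\sup_\theta E|\hat L-L_k^*|\ge c\min(1,\varepsilon_k),$$
*and the same holds for $L_k^{**}$. If $k\le c_1d$, the supremum may be restricted to arrays with all $p_{ji}\in[1/4,3/4]$.*

**Proof.** The minimax risk does not increase with $n$. If $\varepsilon_k>1/4$, replace $n$ by the least integer for which $\varepsilon_k\le1/4$; the new $\varepsilon_k$ is at least $1/6$. So assume $\varepsilon_k\le1/4$. With $\ell=\log d$, inequality (1) gives $\ell/n\le1/16$.

Take $p_{ji}=q$ for $j\ge2$, where $q\le1/2$ is known, and $p_{1i}=q+x_i$. Then
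$$L_k^*=1-(1+T)/J,\qquad L_k^{**}=1-(1+T')/J,$$
where $T\le T'$ are the maxima of $P_1(g=1)-P_2(g=1)$ over rules using a fixed $k$-subset and over keys of length $k$.

If $d<122$, take $q=1/2$ and let only $x_1$ be nonzero. Then $T=T'=|x_1|$, and the two points $x_1=0$ and $x_1=c/\sqrt n$ give the result. From now on $d\ge122$. Put
$$r=\lceil100\ell\rceil,\qquad\sigma=\sqrt{q\ell/n},\qquad\alpha_-=\min(\sigma,q/2),\qquad\alpha_+=\max(\sigma,2\ell/n).$$
Then $\alpha_-\alpha_+=\sigma^2$ and $\alpha_+\le1/4$. Let the $x_i$ be independent, with law $\mu_0$ or $\mu_1$ from Lemma 3.3.

*The priors cannot be distinguished.* Let $B_p$ be the Binomial$(n,p)$ probability function, and let $q_*=q+\alpha_+\le3/4$. We have
$$\sum_y\frac{B_p(y)B_{p'}(y)}{B_{q_*}(y)}=\left(1+\frac{(p-q_*)(p'-q_*)}{q_*(1-q_*)}\right)^n.\tag{9}$$
On the support of the priors,
$$\frac{n(p-q_*)^2}{q_*(1-q_*)}\le\frac{16n\alpha_+^2}{q+\alpha_+}\le32\ell.$$
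Integrate (9) twice against $\mu_1-\mu_0$. The terms of order at most $r$ vanish. By the Cauchy–Schwarz inequality, the two laws of one count satisfy
$$\mathrm{TV}^2\le\sum_{j>r}\frac{(32\ell)^j}{j!}\le e^{32e\ell-r}\le d^{-13}.$$
The two laws of the whole sample are therefore within $d^{-11/2}<0.1$ in total variation.

It is now enough to find $t\ge c\varepsilon_k$ such that
$$P_{\mu_0}(T'\le t)\ge0.9,\qquad P_{\mu_1}(T\ge2t)\ge0.5.\tag{10}$$
Indeed, comparing an estimator of $T$ or $T'$ with $3t/2$ gives a test whose two error probabilities sum to at least $0.9$. So under one of the priors, the estimator errs by at least $t/2$ with probability at least $0.15$. We use below that a binomial variable is at least the integer part of its mean with probability at least $1/2$.

*Case 1: $k\le c_1d$.* Take $q=1/2$, so that $\alpha_-=\alpha_+=\sigma$. Use Lemma 3.3(1) with $\rho=k/d$. Then $a\sqrt k\ge c\varepsilon_k$ and $500a\sqrt k\le\varepsilon_k\le1/4$. Under $\mu_0$, Lemma A.4 gives
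$$ET'\le3E\|x\|_{(k)}\le3a\sqrt k+3\Big(E\sum_i(|x_i|-a)_+^2\Big)^{1/2}\le6a\sqrt k.$$
Under $\mu_1$, with probability at least $1/2$, there are $k$ variables with $|x_i|=500a$. Then $T\ge125a\sqrt k$ by Lemma A.4. Thus (10) holds with $t=60a\sqrt k$.

*Case 2: $k>c_1d$.* Take $q=1/(4k)$ and use Lemma 3.3(2) with $\tau=c_1/40$. Since $\varepsilon_k\le1/4$ gives $n\ell\ge16k$, we have $h\le\min(\sigma,q/2)$, as required. Under $\mu_0$,
$$ET'\le E\sum_i|x_i|\le\tau dh.$$
Under $\mu_1$, with probability at least $1/2$, there are $s=\min(k,\lfloor d/122\rfloor)\ge c_1d$ variables with $x_i=h$. The event that all of them equal zero shows that
$$T\ge(1-q)^s-(1-q-h)^s\ge sh/2,$$
because $s(q+h)\le3/8$. Thus (10) holds with $t=c_1dh/4\ge c\varepsilon_k$. □

**Corollary 3.1.** *If $n\le d^{1+\gamma}$, the minimax risks for $L_k^*$ and for $L_k^{**}$ have order $\min(1,\varepsilon_k)$. For arbitrary sequences $k\le d$, either error can be estimated consistently, uniformly over all arrays, if and only if*
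$$k\log^2(ed/k)=o(n\log d).$$
*The whole curve $k\mapsto L_k^*$ can be so estimated, in the maximum norm, if and only if $d=o(n\log n)$.*

**Proof.** Combine (4) with Theorems 3.1 and 3.2, and note that $\max_k\varepsilon_k\asymp\varepsilon_d$. For those $n$ with $n>d^{1+\gamma}$, use $\bar\theta$. By (2) and (3), its expected error, maximized over $k$, is at most $C\sqrt{d/n}$, which tends to zero. □

**Example 2.** Let $d\asymp n^\nu$ with $\nu>1$. The criterion becomes $k=o(n/\log n)$. For $k\le c_1d$, the arrays that prove necessity have all probabilities in $[1/4,3/4]$, so they satisfy Condition A of Park and Ghosh (2007). Beyond the order $n/\log n$, one cannot even learn how good the best subset is.

**Remark.** We have not determined the exact rate for $n>d^{1+\gamma}$, where all these problems have consistent solutions. We also do not address the cost of computing $\hat\theta$ or of optimizing over its subsets.

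## 4. Persistence and the sparsity condition

Let $\bar g_k$ be the plug-in rule on a $k$-subset that is best for $\bar\theta$. The next result gives the price of *attaining* $L_k^*$. Its rate is familiar from sparse logistic classification (Abramovich and Grinshtein, 2019). We prove it in our model for comparison.

**Theorem 4.1.** *For all $n$, $d$ and $k$,*
$$c\min(1,s_k)\le\inf_{\hat g}\sup_\theta\{EL(\hat g)-L_k^*\}\le8s_k,$$
*where $\hat g$ may read all the variables. Moreover, with probability at least $1-C/d$, we have $L(\bar g_k)\le L_k^*+8s_k$ for every $k$.*

**Proof.** Put $e_i=\bar\phi_i-\phi_i$ and $V=d^{-1}\sum_i\exp(n|e_i|^2/4)$. By (2), $E\exp(n|e_i|^2/2)\le1+2J$. Hence $EV\le\sqrt{1+2J}<2J$, and $P(V>2J)\le C/d$ by Chebyshev's inequality. Jensen's inequality gives
$$\|e\|_{(k)}^2\le(4k/n)\log(dV/k).$$
By (3), $L(\bar g_k)\le L_k^*+4\|e\|_{(k)}$. Both upper bounds follow.

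For the lower bound we may assume $s_k\le1/4$, as before. Use the arrays in the proof of Theorem 3.2 with $q=1/2$. Put $\rho=k/(2d)$ and $4nh^2=\tau\log(1/\rho)$, where $0<\tau<1$. Let the $x_i$ be independent, equal to $h$ and $-h$ with probability $\rho/2$ each, and zero otherwise. By the Paley–Zygmund inequality, at least $k/4$ of them are nonzero with probability at least $1/12$. Lemma A.4 then gives $ET\ge h\sqrt k/96$.

Given the sample, a new observation from class 1 has independent coordinates with probabilities $1/2+\bar x_i$, where $\bar x_i$ is the posterior mean. The marginal law of a count dominates $B_{1/2}/2$. So (9) with $q_*=1/2$, and the convexity of $\sinh$, give
$$E\bar x_i^2\le2\rho^2h^2\sinh(4nh^2)\le\tau\rho h^2.$$
By Lemma A.4, the mean of $P_1(\hat g=1)-P_2(\hat g=1)$ is at most $3h\sqrt{\tau k}$. For a small fixed $\tau$, the mean excess error is at least $ch\sqrt k\ge cs_k$. □

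**Example 3.** Let $d\asymp n\log^2n$. The error of the best $k$-subset can be attained for all arrays if and only if $k=o(n/\log\log n)$. It can be estimated if and only if $k=o(n\log n/(\log\log n)^2)$. For $d\asymp n$, it can be attained only for $k=o(n)$, but it can be estimated for every $k$.

### 4.1. Checking the sparsity condition

Park and Ghosh state sparsity through the mean and variance of the Bayes score. We state it through the error, which makes sense for any number of classes.

**Sparsity condition.** There is a sequence $k=k_n$ with $s_k\to0$ and $L_k^*-L_d^*\to0$.

For $d\asymp n$, this says that $o(d)$ variables attain the Bayes error in the limit. Define
$$U(\theta)=\min_{1\le k\le d}\{L_k^*(\theta)-L_d^*(\theta)+8s_k\},$$
and let $\hat k$ attain the minimum for $\hat\theta$.

**Theorem 4.2.** *Suppose $n\le d^{1+\gamma}$ and $d=o(n\log n)$. For every triangular array,*

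(1) $L(\bar g_{\hat k})-L_d^*\le U(\hat\theta)+O_p(\varepsilon_d)$, *where* $\varepsilon_d\to0$,

(2) $U(\hat\theta)\to0$ *in probability if and only if the sparsity condition holds.*

*In particular, $\bar g_{\hat k}$ is persistent under the sparsity condition.*

**Proof.** For every $k$ we have $|L_k^*(\hat\theta)-L_k^*(\theta)|\le\Delta_d$, and $\Delta_d=O_p(\varepsilon_d)$ by Theorem 3.1. On the event in Theorem 4.1,
$$L(\bar g_{\hat k})-L_d^*\le L_{\hat k}^*-L_d^*+8s_{\hat k}\le U(\hat\theta)+2\Delta_d.$$
This proves (1). For (2), note that $|U(\hat\theta)-U(\theta)|\le2\Delta_d$, and that $U(\theta)\to0$ is the sparsity condition. □

**Example 4.** Let $J=2$, $d=n$ and $p_{2i}=1/2$. For a fixed $\lambda\in(0,1)$, let $p_{1i}=1/2\pm(\lambda n)^{-1/2}$ for $\lfloor\lambda n\rfloor$ unknown variables, and $p_{1i}=1/2$ for the others. If $k/n\to u$, the central limit theorem gives
$$L_k^*\to\Phi\left(-\sqrt{\min(1,u/\lambda)}\right).$$
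The Bayes error has the same limit for every $\lambda$. Each informative variable has a bounded standardized effect, so it cannot be reliably told from an uninformative one. The estimated curve nevertheless shows that $\lambda n$ variables are needed, and what is lost by keeping fewer.

## Appendix A. Auxiliary lemmas

The first lemma is used in (8) and in the proof of Lemma 3.3.

**Lemma A.1.** *Let $f$ be a real polynomial of degree at most $K$ with $|f|\le1$ on $[0,1]$.*

(1) *Let $0<p<1$, $\sigma=\sqrt{p(1-p)}$ and $f(p+\sigma\zeta)=\sum_ja_j\zeta^j$. Then $|f(p+\sigma\zeta)|\le e^{2K|\zeta|}$ for complex $\zeta$, and $|a_j|\le(2eK/j)^j$ for $j\ge1$.*

(2) *If $K\le n$, the unbiased estimator of $f(p)$ from a Binomial$(n,p)$ count satisfies $E\hat f^2\le e^{30K^2/n}$.*

**Proof.** (1) Let $\phi$ be the angle of $p$. Write $p+\sigma\zeta=\sin^2z$ with $0\le\operatorname{Re}z\le\pi/2$. Then $\sigma\zeta=\sin(z-\phi)\sin(z+\phi)$. The first factor has modulus at least $|\operatorname{Im}z|$. The second has modulus at least $\min(\sin\phi,\cos\phi)\ge\sigma$. So $|\operatorname{Im}z|\le|\zeta|$.

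The trigonometric polynomial $f(\sin^2z)$ has degree at most $2K$ and is bounded by one on the real line. Hence it is bounded by $e^{2K|\operatorname{Im}z|}$. Cauchy's estimate on $|\zeta|=j/(2K)$ gives the bound on $a_j$.

(2) If $p$ is 0 or 1, then $\hat f=f(p)$. Otherwise let $Y_1,\ldots,Y_n$ be the Bernoulli observations. By uniqueness of the unbiased estimator,
$$\hat f=\sum_ja_j\binom nj^{-1}\sum_{|S|=j}\prod_{s\in S}\frac{Y_s-p}{\sigma}.$$
The products are orthonormal. Since $\binom nj\ge(n/j)^j$ and $j^j\ge j!$,
$$E\hat f^2=\sum_ja_j^2\binom nj^{-1}\le\exp(4e^2K^2/n).\qquad\square$$

The next lemma is used in (3) and in the proof of Lemma 3.1. Inequalities of this type are known for the Hellinger distance (see Jayram, 2009). For probability vectors $u,v$, put $\chi(u,v)=\sum_y(u_y-v_y)^2/(u_y+v_y)$, with $0/0=0$.

**Lemma A.2.** *Let $P,P'$ be two laws of a finite sequence of finitely valued random variables. Let $u_t,v_t$ be the conditional laws of the $t$th term given the earlier ones. Then*
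$$\mathrm{TV}(P,P')^2\le2E_P\sum_t\chi(u_t,v_t).$$
*For Bernoulli laws whose angles differ by $h$, $\chi\le2h^2$.*

**Proof.** Let $H(a,b)=a^2/(a+b)$. Suppose a history has probabilities $a$ and $b$, and the next term has conditional laws $u$ and $v$. Then
$$\sum_yH(au_y,bv_y)-H(a,b)=\frac{a^2b^2}{(a+b)^2}\sum_y\frac{(u_y-v_y)^2}{au_y+bv_y}\le a\chi(u,v),$$
because $au_y+bv_y\ge ab(u_y+v_y)/(a+b)$. Sum over all histories. The left sides telescope, and the same identity with $a=b=1$ shows that their total is $\chi(P,P')/4$. The Cauchy–Schwarz inequality gives $\mathrm{TV}^2\le\chi(P,P')/2$.

For Bernoulli laws, $\chi\le2\sum_y(\sqrt{u_y}-\sqrt{v_y})^2=4(1-\cos h)\le2h^2$. □

The following generalized Jackson kernel is used in Step 3.

**Lemma A.3.** *Let $m\ge1$, $K\ge m+1$ and $N=\lfloor K/(m+1)\rfloor$. Let*
$$\kappa_m(z)=A_m\left(\frac{\sin Nz}{N\sin z}\right)^{2m+2}$$
*be normalized as a density on $[-\pi/2,\pi/2]$. It is an even trigonometric polynomial of degree at most $K$ in $2z$, and $\kappa_m\le K$. If $Z$ has this density and $\delta_m=18m/K$, then $E[Z^2;|Z|>\delta_m]\le2\delta_m^2e^{-2m}$.*

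**Proof.** The degree is $(N-1)(m+1)$. The square of the ratio lies between $1-N^2z^2/3$ and 1. So $\kappa_m(z)\ge2A_m/3$ for $|z|\le1/(N\sqrt{m+1})$, which gives $A_m\le N\sqrt{m+1}\le K$.

Put $\delta=\pi e/(2N)\le\delta_m$. On $[-\pi/2,\pi/2]$ the ratio has modulus at most $\delta/(e|z|)$. Hence
$$E[Z^2;|Z|>\delta]\le\frac{2A_me^{-2m-2}\delta^3}{2m-1}\le2\delta^2e^{-2m}.\qquad\square$$

The last lemma is used in Theorems 3.2 and 4.1.

**Lemma A.4.** *Let $p_{1i}=1/2+x_i$ with $|x_i|\le1/4$, and $p_{2i}=1/2$. Define $T,T'$ as in the proof of Theorem 3.2. Then $T'\le3\|x\|_{(k)}$. If $s\le k$ variables have $|x_i|=h$ and $h\sqrt s\le1/4$, then $T\ge h\sqrt s/4$.*

**Proof.** The angles differ by at most $\pi|x_i|/3$, so Lemma A.2 gives the first claim.

For the second, put $u=s^{-1/2}$ and $S=u\sum_i\operatorname{sgn}(x_i)(2X_i-1)$, summed over the $s$ variables. In class 2, $E\sin S=0$. In class 1,
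$$Ee^{\mathrm iS}=(\cos u+2\mathrm ih\sin u)^s.$$
This has modulus at least $1/2$. Its argument $s\arctan(2h\tan u)$ lies between $\pi h\sqrt s/2$ and $\pi/2$. So $E\sin S\ge h\sqrt s/2$, and the claim follows. □

## Appendix B. Proof of Lemma 3.1

*A channel for one variable.* Let $x\in[0,\pi/2]$, $z=\min(x,\pi/2-x)$ and $|y-x|\le\eta z$. We first find a random transformation of a bit whose action $\Gamma$ on angles satisfies
$$|\Gamma(u)-y-(u-x)|\le5\sqrt\eta\,|u-x|,\qquad0\le u\le\pi/2.\tag{11}$$

If $y=x$, take the identity. Otherwise, by exchanging the symbols 0 and 1, we may assume $y<x$. Put $\lambda=\sin y/\sin x$, and change a 1 to a 0 with probability $1-\lambda^2$. Then $\Gamma(u)=\arcsin(\lambda\sin u)$ and $\Gamma(x)=y$. The derivative of $\Gamma$ is nonincreasing and lies in $[0,1]$. So $u-\Gamma(u)$ is nonnegative, increasing and convex, and its difference quotients at $x$ lie between 0 and $(\arccos\lambda)/(\pi/2-x)$. Now
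$$1-\lambda^2=\frac{\sin(x-y)\sin(x+y)}{\sin^2x}\le\frac{3\eta z^2}{\sin^2x}\le\frac{3\pi^2}{4}\eta\cos^2x.$$
Therefore $\arccos\lambda\le(\pi/2)\sqrt{1-\lambda^2}\le5\sqrt\eta\,(\pi/2-x)$, which proves (11).

For a class $l$ and a variable $i$, take $x=\phi_{li}$. Applying (5) to the pairs $(l,0)$ and $(l,J+1)$, we find $y$ with $|y-x|\le\eta z$ and $|y-\phi'_{li}|\le b_i$. Call the resulting channel $\Gamma_{li}$. By (5) and (11), for every class $j$,
$$|\Gamma_{li}(\phi_{ji})-\phi'_{ji}|\le6\sqrt\eta\,|\phi_{ji}-\phi_{li}|+2b_i.\tag{12}$$

*The imitating key.* The channel $\Gamma_{li}$ is accurate for classes close to $l$. The true class is unknown, so we use the class that is currently most likely.

Condition on the randomization of $g'$. When $g'$ asks for variable $i_t$ at step $t$, let $l_t$ maximize the likelihood, under $\theta$, of the values $X_{i_1},\ldots,X_{i_{t-1}}$. Break ties by the smallest index. Read $X_{i_t}$, pass it through $\Gamma_{l_ti_t}$, and give the result $Y_t$ to $g'$. At the end, name the class that $g'$ names. This defines a key $g$ satisfying condition (2) of Definition 2.1. The sums below stop when $g'$ stops.

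Fix the true class $j$. Compare the process $(Y_t,X_{i_t})$ with a second one, in which $Y_t$ has angle $\phi'_{ji_t}$ given the past. In the second process, $X_{i_t}$ has the same conditional law given $Y_t$ and the past as in the first, and an arbitrary law where that is undefined. The output of the second process has law $P_j'g'^{-1}$. At each step, $\chi$ between the laws of the pairs equals $\chi$ between the laws of $Y_t$. Lemma A.2 and (12) give
$$\mathrm{TV}(P_jg^{-1},P_j'g'^{-1})^2\le288\,\eta\,E_j\sum_t(\phi_{ji_t}-\phi_{l_ti_t})^2+32\|b\|_{(k)}^2.\tag{13}$$

It remains to bound the expectation. For a fixed $l$, let $S_t$ be the square root of the likelihood ratio of class $l$ to class $j$ after $t$ readings. Then $S_0=1$ and
$$E_j(S_t\mid\text{past})=S_{t-1}\cos(\phi_{ji_t}-\phi_{li_t}).$$
Summing over $t$,
$$E_j\sum_tS_{t-1}\{1-\cos(\phi_{ji_t}-\phi_{li_t})\}\le1.$$
If $l_t=l$, then $S_{t-1}\ge1$. Also $1-\cos u\ge u^2/3$ for $|u|\le\pi/2$. Summing over $l$, the expectation in (13) is at most $3J$. □

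## Appendix C. Proof of Lemma 3.3

*Duality.* Let $W\ge1$ be continuous on $I$ with $W(0)=1$, and let $\pm h\in I$. Suppose that every real polynomial $f$ of degree at most $r$ with $|f|\le W$ on $I$ satisfies
$$\tfrac12|f(h)+f(-h)|\le1/\rho.\tag{14}$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi=\xi_+-\xi_-$ on $I$, with $\int W\,d|\xi|\le1/\rho$, that represents $f\mapsto\{f(h)+f(-h)\}/2$ on the polynomials of degree at most $r$. Write $\mathbf 1_x$ for the unit mass at $x$. The measures
$$\rho\xi_+\qquad\text{and}\qquad\rho\xi_-+\tfrac\rho2(\mathbf 1_h+\mathbf 1_{-h})$$
have equal moments of orders $0,\ldots,r$, and total mass at most one. Adding the same mass at zero to both gives probability measures with
$$\int(W-1)\,d\mu_0\le1,\qquad\mu_1\{h\}\ge\rho/2,\qquad\mu_1\{-h\}\ge\rho/2.\tag{15}$$

*Polynomial bounds.* Let $Q$ be a real polynomial of degree at most $r$, and let $\|Q\|=\max_I|Q|$. Lemma A.1(1), transferred to $I$ by an affine map, gives
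$$|Q(z)|\le\|Q\|e^{2r|z|/\sigma}\quad(z\in\mathbb C),\qquad|Q(x)-Q(0)|\le\frac{10r|x|}{\sigma}\|Q\|\quad\Big(|x|\le\frac{\sigma}{50r}\Big).\tag{16}$$
If $0<b\le\sigma/(50r)$ and $|x|\le b$, the second bound gives $|Q(x)|\le|Q(b)|+\frac25\|Q\|$. Hence
$$\|Q\|\le2\max\{|Q(x)|:x\in I,\ |x|\ge b\}.\tag{17}$$

(1) Let $\omega\in(0,1)$ be the harmonic measure of the slit $[-1,1]$ at the point 500, in the domain $\{|z|<1000\}\setminus[-1,1]$. Put
$$c_0=\omega/4000,\qquad h=500a,\qquad W(x)=1+\frac{(|x|-a)_+^2}{\rho a^2}.$$
Then $h\le\sigma$ and $a\sqrt\rho\le\sigma/(50r)$.

To check (14), we may replace $f$ by its even part. Write $f(x)=f(0)+x^2Q(x)$. For $x\in I$ with $|x|\ge a\sqrt\rho$, we have $|Q(x)|\le3/(\rho a^2)$. So $\|Q\|\le6/(\rho a^2)$ by (17). By (16),
$$|f(z)|\le10^7\rho^{-1-\omega/2}\qquad\text{for }|z|=1000a.$$
Also $|f|\le1$ on $[-a,a]$. The two-constants theorem gives
$$|f(h)|\le\left(10^7\rho^{-1-\omega/2}\right)^{1-\omega}\le10^7\rho^{-1+\omega/2}.$$
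This is at most $1/\rho$ when $\rho\le c_1$ and $c_1$ is small enough. Now (15) is the claim.

(2) Put $W(x)=1+|x|/(\tau h)$, and write $f(x)=f(0)+xQ(x)$. For $x\in I$ with $|x|\ge\tau h$, we have $|Q(x)|\le3/(\tau h)$. So $\|Q\|\le6/(\tau h)$ by (17). By (16),
$$\tfrac12|f(h)+f(-h)|\le1+\tfrac h2|Q(h)-Q(-h)|\le1+10\tau h\|Q\|\le61.$$
Thus (14) holds with $\rho=1/61$, and (15) is the claim. □

## References

Abramovich, F., Grinshtein, V., 2019. High-dimensional classification by sparse logistic regression. IEEE Trans. Inform. Theory 65, 3068–3079.

Bhattacharyya, A., Gayen, S., Meel, K.S., Vinodchandran, N.V., 2020. Efficient distance approximation for structured high-dimensional distributions via learning. arXiv:2002.05378.

Canonne, C.L., Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Testing Bayesian networks. In: Conference on Learning Theory. arXiv:1612.03156.

Carpentier, A., Verzelen, N., 2019. Adaptive estimation of the sparsity in the Gaussian vector model. Ann. Statist. 47, 93–126.

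Cover, T.M., 1974. The best two independent measurements are not the two best. IEEE Trans. Systems Man Cybernet. 4, 116–117.

Fan, J., Fan, Y., 2008. High-dimensional classification using features annealed independence rules. Ann. Statist. 36, 2605–2637.

Greenshtein, E., Ritov, Y., 2004. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. Bernoulli 10, 971–988.

Han, Y., Jiao, J., Weissman, T., 2018. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In: Conference on Learning Theory.

Jayram, T.S., 2009. Hellinger strikes back: a note on the multi-party information complexity of AND. In: APPROX–RANDOM.

Jiao, J., Han, Y., Fischer-Hwang, I., Weissman, T., 2017. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.

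Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. In: Advances in Neural Information Processing Systems 31.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Park, J., Ghosh, J.K., 2007. Persistence of plug-in rule in classification of high dimensional multivariate binary data. J. Statist. Plann. Inference 137, 3687–3705.

Payne, R.W., Preece, D.A., 1980. Identification keys and diagnostic tables: a review. J. Roy. Statist. Soc. Ser. A 143, 253–292.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Valiant, G., Valiant, P., 2011. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In: ACM Symposium on Theory of Computing.

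Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. In: International Conference on Machine Learning.

Wilbur, J.D., Ghosh, J.K., Nakatsu, C.H., Brouder, S.M., Doerge, R.W., 2002. Variable selection in high-dimensional multivariate binary data with application to the analysis of microbial DNA fingerprints. Biometrics 58, 378–386.
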